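# The Sample Complexity of Lost-Sales Inventory Control Does Not Grow with the Lead Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a long lead time make an inventory policy harder to learn? We study $T$-period lost-sales systems with independent bounded demands, a fixed number of suppliers with deterministic lead times, and bounded time-varying holding and penalty rates. Ordering costs may be any nondecreasing lower semicontinuous functions, which covers setup costs and capacities. For stationary demand, we show that $\tilde O(T^2\epsilon^{-2})$ uncensored samples in total yield a policy within $\epsilon$ of the optimum over all policies. The bound does not depend on the lead times, and it depends on the horizon only through $\epsilon/T$. For $\epsilon<\sqrt T/144$ it is tight up to logarithms, at every lead time up to $T/2$. For nonstationary demand, the same number of samples per period suffices, up to logarithms of $T$. We also prove that the plug-in method has no lead-time-free guarantee, and that under backlogging no method has one.

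**Keywords:** inventory control, lost sales, lead times, dynamic programming, sample complexity

## 1. Introduction

We consider a retailer who must turn historical demand samples into a replenishment policy. The manuscript *Provably Sample-Efficient Inventory Control* (henceforth PSE) asks how many samples this takes when orders are free and arrive at once. For stationary demand and time-varying costs, it states an upper bound of $\tilde O(T^3\epsilon^{-2})$ samples in total and argues that this is optimal.

Its hard instance is one inherited unit that sells slowly. Never ordering is known to be optimal there, so what is hard is estimating the cost. Qin et al. (2026) make this distinction and prove that $O(T^2\epsilon^{-2})$ samples suffice for a policy when costs are also constant over time. In that case the problem is a repeated newsvendor problem.

Time-varying costs, setup costs, capacities and lead times each break this reduction. With lost sales and a lead time, the optimal order depends on the whole pipeline (Zipkin, 2008). Moreover, an error in the demand rate accumulates for a full lead time before it can be corrected. This raises two questions:

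1. Does a policy remain easier to learn than its cost in such systems?
2. How many extra samples does a lead time require?

### 1.1. Our Approach and Main Contributions

- **A lead-time-free upper bound (Theorem 10).** In the lost-sales model of Section 2 with stationary demand, $N$ samples give a gap of $\tilde O(N^{-1/2})$ per period. The bound involves neither the horizon, the lead times nor the ordering costs. The algorithm shifts the empirical distribution slightly toward zero and solves the resulting dynamic program. The theorem extends to nonstationary demand at the price of logarithms of $T$.
- **A matching lower bound (Theorem 2).** The stationary bound is tight up to logarithms when $\epsilon<\sqrt T/144$. In particular, in this range the stationary-demand problem of PSE has quadratic, not cubic, sample complexity.
- **Two separations (Theorems 3 and 4).** The plug-in method needs a number of samples that grows with the lead time. Under backlogging, every method does.

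The analysis in PSE, following Azar et al. (2013) and Sidford et al. (2018), bounds the total variance of the value function. We instead bound the total variance of a *marginal* quantity: the holding cost that one more unit of demand could save on stock already ordered. Optimality keeps the mean of this quantity small on average. It also cannot drift down quickly, so its total variance is of order $T$ up to logarithms, rather than $T^2$.

### 1.2. Related Works

Sample bounds for multistage inventory control begin with Levi et al. (2007), and Cheung and Simchi-Levi (2019) treat capacities. Table 1 lists the closest results.

| Demand | System | Total samples | Reference |
|---|---|---|---|
| Stationary | Basic, time-varying costs | $\tilde O(T^3\epsilon^{-2})$ | PSE |
| Stationary | Basic, constant costs | $O(T^2\epsilon^{-2})$ | Qin et al. (2026) |
| Nonstationary | Basic | $\Theta(T^3\epsilon^{-2})$ | Xie et al. (2026), Qin et al. (2026) |
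| Stationary | General lost sales | $\tilde\Theta(T^2\epsilon^{-2})$ | This work |
| Nonstationary | General lost sales | $\tilde O(T^3\epsilon^{-2})$ | This work |
| Stationary | Backlog, lead time $L\le T/2$ | $\Omega((L+1)T^2\epsilon^{-2})$ | This work |

*Table 1: "Basic" means zero lead time and zero ordering cost. "General" is the model of Section 2 with a fixed number of suppliers. Lower bounds are for sufficiently small $\epsilon$.*

With a lead time $L$, the generalization bound of Xie et al. (2026) concerns backlogged base-stock policies and carries a factor $L+1$. Online learning for lost sales typically uses a simple policy class, such as base-stock policies (Agrawal and Jia, 2022) or constant orders (Chen et al., 2024). Constant orders are near-optimal for long lead times when costs are stationary and linear (Goldberg et al., 2016). Our setting has no such simple class to fall back on.

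Several ingredients have precedents. Optimizing against a stochastically dominated empirical distribution is used for auctions by Guo et al. (2019). Han et al. (2026) use a biased sample average approximation for inventory control with censored demand. Charging future holding costs to units already ordered follows the marginal cost accounting of Levi et al. (2008). Our first-order condition (6) is in the spirit of Morton (1969). To our knowledge, Lemmas 7 and 8 and the resulting stability bound, Proposition 9(ii), are new.

## 2. Model, Data, and Structural Results

### 2.1. Notations

Let $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. A law $P$ has distribution function $F_P$ and mean $\mu(P)$. The letter $C$ denotes a universal constant, and a tilde hides logarithmic factors.

### 2.2. Learning Protocol for Finite Horizon Lost-Sales Inventory Control

**Model primitive.** Demands $D_t\sim P_t$ are independent and lie in $[0,1]$, after a choice of units. Write $P=(P_1,\dots,P_T)$. There are $m$ suppliers with integer lead times $L_1,\dots,L_m\ge0$, the smallest being $L_{\min}$.

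The retailer inherits known deliveries $b_t\ge 0$, where $b_1$ is the initial stock. We assume $b_t=0$ for $t>1+L_{\min}$, so that no new order overtakes an inherited one. This allows any initial stock, and with one supplier it allows any initial pipeline.

Starting from $x_1=0$, period $t$ runs as follows.

1. The retailer orders $q_t\in[0,T]^m$ and pays $c_t(q_t)\in[0,\infty]$. The function $c_t$ is lower semicontinuous and nondecreasing in each coordinate, with $c_t(0)=0$. Orders above $T$ would never be useful.
2. The amount $a_t=\sum_j q_{j,t-L_j}$ arrives, where $q_{j,s}=0$ for $s\le0$. The stock becomes $y_t=x_t+b_t+a_t$.
3. Demand occurs. The amount $l_t=(D_t-y_t)^+$ is lost, and $x_{t+1}=(y_t-D_t)^+$ is carried over.
4. The retailer pays $h_tx_{t+1}+p_tl_t$, where $h_t\in[0,h]$ and $p_t\in[0,p]$.

A policy chooses $q_t$ as a function of $D_1,\dots,D_{t-1}$. Its *gap* is its expected total cost minus the minimum over all policies. It is *$\epsilon$-optimal* if its gap is at most $\epsilon$.

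**Data.** The periods are divided into $K$ known groups, and the periods in a group share one unknown law. The retailer has $N$ i.i.d. uncensored samples from each group, independent of future demand. Demand is *stationary* if $K=1$.

### 2.3. Optimal Solution with Complete Demand Information

Take as state the stock and the schedule of outstanding deliveries. Actions are compact, costs are lower semicontinuous, and transitions are continuous. Hence, for any demand laws $R=(R_1,\dots,R_T)$, backward induction gives a Markov policy $\pi^R$ that is optimal from every state (Bertsekas and Shreve, 1978, Chapter 8). Running $\pi^R$ does not require observing lost demand.

### 2.4. Layers of Stock and the Net Cost

We use three elementary facts.

**Lemma 1** *Let a stock start at zero and follow $x_{t+1}=(x_t+a_t-d_t)^+$, with $a_t,d_t\ge0$ and losses $l_t=(d_t-x_t-a_t)^+$.*

*(a) We have $x_{u+1}=\max_{1\le r\le u+1}\sum_{v=r}^u(a_v-d_v)$ and $\sum_{v\le u}l_v=\max_{0\le r\le u}\sum_{v\le r}(d_v-a_v)$.*

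*(b) Suppose supplies are lowered and demands are raised, by a total of $\Delta$. Then each $x_t$ falls by an amount in $[0,\Delta]$, no $l_t$ falls, and $\sum_t l_t$ rises by at most $\Delta$.*

*(c) If $a=a'+a''$ with $a',a''\ge0$, then $x=x'+x''$ and $l=l''$. Here $(x',l')$ has supply $a'$ and demand $d$, while $(x'',l'')$ has supply $a''$ and demand $l'$.*

Let $x^0_t$ and $e_t$ be the stock and losses of the policy that never orders. By Lemma 1(c), the *new stock* $z_t=x_t-x^0_t$ has supply $a$ and demand $e$. Define the *net cost*
$$G=\sum_{t=1}^T\big[c_t(q_t)+h_tz_{t+1}+p_t(l_t-e_t)\big].$$
This is the total cost minus the cost of never ordering. Let $G(\pi;R)$ be its mean under laws $R$, and let $G^*(R)=G(\pi^R;R)$. The gap of $\pi$ equals $G(\pi;P)-G^*(P)$, and
$$-p\sum_t\mu(R_t)\le G^*(R)\le0.\tag{1}$$
The subtraction removes the holding cost of inherited stock, which is the hard-to-estimate quantity in the instance of PSE.

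## 3. Sample Complexity Lower Bounds

All three results use one supplier with lead time $L$, stationary demand, zero ordering cost, no inherited stock, and $h=p=1$.

**Theorem 2** *Let $T\ge4$ and $L\le T/2$. There are cost rates $h_t=p_t\in\{0,1\}$ such that, for every algorithm, some demand law makes the gap at least*
$$\frac{T}{144\sqrt{\max\{N,T\}}}$$
*with probability greater than $1/4$.*

So for $\epsilon<\sqrt T/144$, success with probability $3/4$ requires $N=\Omega(T^2\epsilon^{-2})$. The maximum appears because a policy may keep learning while it runs.

A *plug-in policy* is $\pi^{\hat P}$, where $\hat P$ is the empirical law.

**Theorem 3** *Let $h_t=p_t=1$, $L\le T/3$ and $N\le L^2/576$. For some demand law, with probability at least $3/4$, every plug-in policy has gap at least $TL/(24N)$.*

At a fixed accuracy per period, the plug-in method therefore needs $\Omega(L)$ samples.

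**Theorem 4** *Suppose unmet demand is backlogged instead, so that $x_{t+1}=y_t-D_t$ and the period cost is $|y_t-D_t|$. Let $L\le T/2$. For every algorithm, some demand law makes the gap at least*
$$\frac T{48}\sqrt{\frac{L+1}{\max\{N,T\}}}$$
*with probability greater than $1/4$.*

When $L$ is of order $T$ and $\epsilon/T$ is small, this gives $N=\Omega(T^3\epsilon^{-2})$. A cubic lower bound for policies under stationary demand thus does hold for backlogging with long lead times.

## 4. A Provably Sample Efficient Algorithm

### 4.1. Additional Notations

Fix laws $R$, and let $\mathcal F_t=\sigma(D_1,\dots,D_t)$. Given a history up to and including the order $q_t$, let $g_t(d)$ be the conditional mean of $G$ when $D_t=d$, later demands follow $R$, and later orders follow $\pi^R$. No other continuation has a smaller mean.

Let $x^t$ and $z^t$ be the stock and new stock that result if no order is placed after period $t$. We call this the *committed system*. Define
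$$\phi_t(d)=\mathbb E\Big[\sum_{u\ge t}h_uz^t_{u+1}\,\Big|\,\text{history},\,D_t=d\Big],$$
$$W_t=\sum_{u\ge t}h_u\,(z^t_{u+1}\wedge1)\,\mathbf 1\{x^t_{v+1}>0\text{ for all }t\le v\le u\}.$$
Let $X_t(d)$ be the conditional mean of $W_t$ given the history and $D_t=d$, and write $X_t=X_t(D_t)$.

### 4.2. Algorithm Overview

The two directions of error are not symmetric. An unforeseen unit of demand costs at most $p$, while an unforeseen leftover unit may be held for a long time. The algorithm therefore underestimates demand. It also places some mass at zero, to allow for slow periods that the data missed.

**Algorithm 1** (ShadeDP)

1. Set $\eta=\min\{1,\,3\sqrt{\log(2NK/\delta)/N}\}$.
2. Let $\hat F_t$ be the empirical distribution function of the group containing $t$. Define $Q_t$ on $[0,1]$ by
$$F_{Q_t}(d)=\min\Big\{1,\ \big(\hat F_t(d)^{1/2}+\eta\big)^2\Big\}.$$
3. Return $\pi^Q$.

Each $Q_t$ has at most $N+1$ atoms and is computed without reference to costs or lead times. Step 3 is an ordinary full-information dynamic program. We make no claim about its running time.

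### 4.3. Analysis of ShadeDP

The data enter the analysis only through the next lemma.

**Lemma 5** *With probability at least $1-\delta$, for all $t$ and all $d\in[0,1]$,*
$$0\le F_{Q_t}(d)-F_{P_t}(d)\le4\eta\sqrt{F_{Q_t}(d)},\qquad Q_t(\{0\})\ge\eta^2.\tag{2}$$
*In particular, $0\le\mu(P_t)-\mu(Q_t)\le4\eta$.*

Apart from a Lipschitz term, demand affects the optimal net cost only through the committed system. No convexity is needed for this.

**Lemma 6** *For $0\le d\le d'\le1$,*
$$-p(d'-d)\le g_t(d)-g_t(d')\le\phi_t(d)-\phi_t(d')+(m+1)p(d'-d).$$
*Moreover, $\phi_t$ is continuous and nonincreasing, and $\phi_t(d)-\phi_t(1)\le X_t(d)$.*

In the next two lemmas, $\pi^R$ is run under the laws $R$. Although $X_t$ can be of order $hT$, its mean and variance are small on average.

**Lemma 7** $\ \sum_t\mathbb E\,\mathrm{Var}(X_t\mid\mathcal F_{t-1})\le2h\sum_t\mathbb EX_t$.

**Lemma 8** *We have $\sum_t\mathbb EX_t\le TB$ with $B=h+67mp\log(2T^2)$. If all $R_t$ have the same mean $\mu>0$, this also holds with $B=h+mp+32p\log(11/\mu)$.*

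These lemmas imply that planning for $Q$ is safe and gives up little.

**Proposition 9** *Suppose (2) holds with $\eta\in(0,1]$. Then:*

*(i) $G(\pi^Q;P)\le G^*(Q)+4\eta pT$.*

*(ii) $G^*(Q)\le G^*(P)+C(mp+h)T\eta\log(3T/\eta)$. If $P$ and $Q$ are stationary, the logarithm can be replaced by $\log(3/\eta)$.*

### 4.4. Complexity Results

Lemma 5 and the sum of the two bounds in Proposition 9 give the main result.

**Theorem 10** *With probability at least $1-\delta$, simultaneously for all suppliers, lead times, costs and inherited deliveries allowed in Section 2.2, the gap of Algorithm 1 is at most*
$$C(mp+h)\,T\eta\log(3/\eta)\quad\text{if }K=1,\qquad\qquad C(mp+h)\,T\eta\log(3T/\eta)\quad\text{for any }K.$$
*Let $\alpha=\epsilon/((mp+h)T)\le1/2$. For stationary demand,*
$$N=O\Big(\alpha^{-2}\log^2\frac1\alpha\,\log\frac1{\alpha\delta}\Big)$$
*samples in total give an $\epsilon$-optimal policy. In general, $\tilde O(\alpha^{-2})$ samples per group suffice.*

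**Corollary 11** *Consider $n$ products as in Section 2.2, with stationary and mutually independent demands. Let each $c_t$ be a joint nondecreasing lower semicontinuous function of all their orders, with $c_t(0)=0$. Apply Steps 1 and 2 to each product with $\delta/n$, and solve the joint dynamic program. With probability at least $1-\delta$, the gap is at most $Cn(mp+h)T\eta\log(3/\eta)$.*

This covers joint setup costs and shared ordering capacity.

**Remark 12** With one supplier, zero lead time and zero ordering cost, a backlog can be cleared for free. The backlog model of PSE is then equivalent to ours (Qin et al., 2026, Lemma 1). For stationary demand, time-varying costs and $\epsilon<\sqrt T/144$, Theorems 2 and 10 determine its total sample complexity as $\tilde\Theta(T^2\epsilon^{-2})$. Estimating its optimal cost with inherited stock takes $\Omega(T^3\epsilon^{-2})$ samples (Qin et al., 2026, Theorem 3).

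## 5. Conclusion

For stationary bounded demand and a fixed number of suppliers, a lost-sales system can be learned to a given accuracy per period from about as many samples as a newsvendor problem. Lead times, setup costs and capacities do not increase this number. It remains open whether the logarithms and the factor $m$ can be removed, and whether the result extends to perishable goods or to products with correlated demands.

## Appendix A. Proofs of Theorems 2–4

**A two-point argument.** Let $n=\max\{N,T\}$, and let the laws $P_\pm$ satisfy $n\,\mathrm{KL}(P_+\|P_-)<1/2$. By Pinsker's inequality, their products with at most $n$ factors are at total variation distance less than $1/2$.

Suppose the gap of every policy under $P_\pm$ has the form $\sum_{i=1}^J\mathbb E_\pm f_\pm(Y_i)$. Here $Y_i$ is determined by the policy and the demands, $f_\pm\ge0$, and $f_++f_-\ge\beta$. Then the two gaps of any one policy sum to at least $J\beta/2$, so they cannot both be below $J\beta/4$. Now apply the total variation bound to the data. Under one of the two laws, the returned policy has gap at least $J\beta/4$ with probability greater than $1/4$.

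**Proof of Theorem 2.** Set $h_t=p_t=1$ in even periods $t>L$, and set both to zero otherwise. There are $J\ge\lfloor(T-L)/2\rfloor\ge T/6$ costly periods. Let $D\in\{1/2,1\}$ with $P_\pm(D=1)=1/2\pm\gamma$, where $\gamma=1/(6\sqrt n)$. Then $\mathrm{KL}\le4\gamma^2/(1/4-\gamma^2)\le17\gamma^2<1/(2n)$.

The function $\mathbb E_\pm|y-D|$ is minimized at $y=1$ and $y=1/2$, respectively. Delivering this amount in each costly period, and nothing otherwise, attains every minimum, because the next demand clears the leftover. The gap is therefore a sum of excess costs $f_\pm(y_t)$.

On $[1/2,1]$ we have $f_+(y)=2\gamma(1-y)$ and $f_-(y)=2\gamma(y-1/2)$. By convexity, $f_++f_-\ge\gamma$ everywhere. The two-point argument gives the claim. ∎

**Proof of Theorem 3.** Let $D=0$ with probability $\rho=1/(4N)$, and $D=1$ otherwise. With probability at least $3/4$ all samples equal 1, which we now assume. Costs in the first $L$ periods do not depend on the policy, so we ignore them.

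The plug-in policy forecasts unit demands. For $t\le T-L$, its order makes the forecast of $y_{t+L}$ at least 1. Otherwise a slightly larger order would reduce the forecast penalty and change nothing else. Actual demands are at most 1, so forecasts are only revised upward.

Fix $L<t\le T-L$. At time $t$, the forecasts of $y_t,\dots,y_{t+L}$ are all at least 1. Hence neither the forecast path nor the actual path loses sales in these periods. Each zero among $D_t,\dots,D_{t+L-1}$ then adds one unit to $x_{t+L+1}$. The expected holding cost is thus at least $(T-2L)L\rho\ge TL\rho/3$.

Compare this with the constant order $1-\rho-\sqrt\rho$. It loses at most $\rho+\sqrt\rho\le\frac32\sqrt\rho$ per period. By Lemma 13, its mean stock is at most $\sqrt\rho/2$. The plug-in gap is therefore at least $TL\rho/3-2T\sqrt\rho$. Since $L\sqrt\rho\ge12$, this is at least $TL\rho/6=TL/(24N)$. ∎

**Proof of Theorem 4.** Let $\gamma=\frac1{12}\sqrt{(L+1)/n}\le\frac1{12}$ and $\nu_\pm=-\log(1/2\pm\gamma)$. Let $D$ be the indicator that a Poisson variable of mean $\nu_\pm/(L+1)$ is positive. By data processing,
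$$\mathrm{KL}\le\frac{(\nu_+-\nu_-)^2}{\nu_-(L+1)}\le\frac{34\gamma^2}{L+1}<\frac1{2n}.$$

The cost in period $t+L$ is $|I_t-Z|$. Here $I_t$ is the inventory position after ordering in period $t$, and $Z=D_t+\dots+D_{t+L}$ is independent of $I_t$. We have $P_\pm(Z=0)=1/2\pm\gamma$ and $\mathbb E_\pm Z\le\nu_-<1$. So the medians of $Z$ are 0 and 1, respectively. Keeping $I_t$ at the median is feasible and optimal.

On $[0,1]$ the excess costs are $2\gamma y$ and $2\gamma(1-y)$. By convexity their sum is at least $2\gamma$ everywhere. Apply the two-point argument with $\beta=2\gamma$ and $J=T-L\ge T/2$. ∎

## Appendix B. Omitted Proofs from Section 4

**Proof of Lemma 5.** Fix a group with distribution function $F$. We may write $\hat F=\hat H\circ F$, where $\hat H$ is the empirical distribution function of $N$ uniform variables. The Bernoulli relative entropy satisfies $\mathrm{kl}(a,v)\ge(\sqrt a-\sqrt v)^2$. So Chernoff's bound gives
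$$\Pr\big(|\hat H(v)^{1/2}-v^{1/2}|>r\big)\le2e^{-Nr^2}.$$
Apply this in every group at $v=(i/k)^2$ for $i\in[k]$, with $k=\lceil\sqrt N\rceil\le N$ and $r^2=\log(2NK/\delta)/N$. Monotonicity extends the bound to all $v$, with error $r+1/k\le3r$.

Thus, with probability at least $1-\delta$, we have $|\hat F^{1/2}-F^{1/2}|\le\eta$ everywhere. It follows that $\sqrt{F}\le\sqrt{F_Q}\le\sqrt F+2\eta$. Hence $0\le F_Q-F\le2\sqrt{F_Q}\cdot2\eta$. The atom at zero is present by construction, and integrating (2) bounds the means. ∎

**Proof of Lemma 6.** Put $\Delta=d'-d$. Represent each continuation policy as a function of the demands after period $t$, so that it can be used for either value of $D_t$.

*Lower bound.* Fix all orders and raise $D_t$ by $\Delta$. By Lemma 1(b), every $e_u$ weakly rises, so every $z_u$ weakly falls. The losses $l_u$ weakly rise, by at most $\Delta$ in total. Thus $G$ rises by at most $p\Delta$. Using the optimal continuation for $d$ at $d'$ gives $g_t(d')\le g_t(d)+p\Delta$.

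*Upper bound.* Take the optimal continuation for $d'$, and mark its quantities with primes. At $d$, use the same orders, but cancel the first $\Delta$ units ordered from each supplier after period $t$. This is a valid continuation, and its ordering cost is no larger.

By Lemma 1(c), the new stock is $z^t$ plus a top layer. The top layer is supplied by the orders placed after $t$, and it faces the losses of the committed system. Let $A(u)$ and $\Gamma(u)$ be its cumulative supply and demand over periods $t,\dots,u$. The cancellation rule and Lemma 1(a), applied from period $t$ with $x_t$ counted as a delivery, give
$$A(u)\le(A'(u)-\Delta)^+,\qquad\Gamma(u)=(\Gamma'(u)-\Delta)^+.$$
Also, the increments of $A$ are at most those of $A'$. The stock in the top layer after period $u$ is
$$\max_{t-1\le r\le u}\big[A(u)-A(r)-\Gamma(u)+\Gamma(r)\big].$$
If $\Gamma'(r)\ge\Delta$, the bracket is at most its primed version. Otherwise $\Gamma(r)=0$, and the bracket is at most
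$$(A'(u)-\Delta)^+-(\Gamma'(u)-\Delta)^+\le(A'(u)-\Gamma'(u))^+.$$
In both cases it is at most the primed top layer. So the expected holding cost of new stock rises by at most $\phi_t(d)-\phi_t(d')$.

By Lemma 1(b), lowering the demand raises no loss, and the cancellations raise $\sum p_ul_u$ by at most $mp\Delta$. The term $-\sum p_ue_u$ rises by at most $p\Delta$. This proves the upper bound.

*Properties of $\phi_t$.* Apply Lemma 1(b) first to the inherited stock and then to $z^t$. This shows that $z^t_{u+1}$ is nonincreasing and 1-Lipschitz in $d$. So raising $d$ to 1 lowers it by at most $z^t_{u+1}\wedge1$. If $x^t_{v+1}=0$ under $d$ for some $t\le v\le u$, both versions of the system are empty at that time, and they agree afterwards. Hence $\phi_t(d)-\phi_t(1)\le X_t(d)$. ∎

**Proof of Lemma 7.** More orders give more stock, so $x^{t+1}\ge x^t$ and $z^{t+1}\ge z^t$. Therefore $W_t\le h+W_{t+1}$, where $W_{T+1}=0$. With $M_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$ and $M_{T+1}=0$, this gives $X_t\le h+M_{t+1}$. Consequently,
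$$\sum_t\mathbb E(X_t^2-M_t^2)\le\sum_t\mathbb E(X_t^2-M_{t+1}^2)\le\sum_t\mathbb E\big[2X_t(X_t-M_{t+1})\big]\le2h\sum_t\mathbb EX_t.\qquad∎$$

**Proof of Lemma 8.** The *run* at $u$ is the longest interval $[r,u]$ such that $x_{v+1}>0$ for all $v$ in it. It is empty if $x_{u+1}=0$. A nonempty run has $x_r=0$. Let $k_u$ be the length of the run, and let $S_u$ be the total of its new deliveries $a_v$. The actual stock dominates the committed stock, so
$$W_t\le\sum_uh_u(z_{u+1}\wedge1)\,\mathbf 1\{t\text{ is in the run at }u\},\tag{3}$$
$$\sum_tW_t\le\sum_uh_u(z_{u+1}\wedge1)\,k_u.\tag{4}$$

*Step 1: Two optimality conditions.* Multiply all orders by $1-\theta$. If $e$ were also multiplied by $1-\theta$, every loss would shrink by that factor. Restoring $e$ adds at most $\theta\sum_tD_t$ in losses, by Lemma 1(b). Ordering costs and stocks do not rise. On each sample path, $x_{u+1}$ falls by exactly $\theta S_u$ for small $\theta$. Optimality and Fatou's lemma give
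$$\sum_uh_u\mathbb ES_u\le p\sum_t\mu(R_t).\tag{5}$$

Next, consider an order $q_{j,s}>0$ that arrives in period $r\le T$. Reduce it by a small $\theta$, keeping all other orders as functions of demand. Penalties rise by at most $p\theta$. For $u\ge r$, the stock $x_{u+1}$ falls by $\min\{\theta,x_{r+1},\dots,x_{u+1}\}$. Dividing by $\theta$ and letting $\theta\downarrow0$ gives
$$\mathbb E\Big[\sum_uh_u\mathbf 1\{r\text{ is in the run at }u\}\,\Big|\,\mathcal F_{s-1}\Big]\le p\quad\text{on }\{q_{j,s}>0\}.\tag{6}$$
Now give each positive order a nonnegative weight that is known when the order is placed. Let $w(u)$ be the weight delivered in the run at $u$. Multiplying (6) by the weights and summing gives
$$\sum_uh_u\,\mathbb E\,w(u)\le p\,\mathbb E[\text{total weight}].\tag{7}$$

*Step 2: Early runs.* Call a run *early* if it starts by period $1+L_{\min}$, and *late* otherwise. An early run at $u$ contains all new deliveries up to $u$. If $z_{u+1}>0$, it therefore contains the first positive delivery of some supplier. Giving weight 1 to each supplier's first positive order, (7) yields
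$$\sum_uh_u\Pr(\text{the run at }u\text{ is early},\ z_{u+1}>0)\le mp.$$
So early runs contribute at most $mp$ to the mean of (3), and at most $mpT$ to the mean of (4).

A late run $[r,u]$ holds no inherited stock. Writing $D[r,u]=\sum_{v=r}^uD_v$, it satisfies
$$S_u=z_{u+1}+D[r,u].\tag{8}$$

*Step 3: Late runs, equal means.* Let $\kappa=(32/\mu)\log(11/\mu)$. If $k_u\le\kappa$, or if $D[r,u]\ge\mu k_u/2$, then (8) gives $(z_{u+1}\wedge1)k_u\le\kappa S_u$. By Chernoff's bound, the remaining case contributes to $\mathbb E[(z_{u+1}\wedge1)k_u]$ at most
$$\sum_{k>\kappa}ke^{-\mu k/8}\le\frac6\mu\sum_{k>\kappa}e^{-\mu k/16}\le\frac6\mu\cdot\frac{17}\mu\,e^{-\mu\kappa/16}\le1.$$
By (5), late runs contribute at most $\kappa pT\mu+hT$ to the mean of (4). With Step 2, this proves the second claim.

*Step 4: Late runs, arbitrary means.* Fix $t$. Let $\Lambda=\log(2T^2)$ and $\mu[r,t]=\mathbb ED[r,t]$. Since demands are independent and lie in $[0,1]$, we have $\mathbb Ee^{D[r,t]}\le e^{2\mu[r,t]}$ and $\mathbb Ee^{-D[r,t]}\le e^{-\mu[r,t]/2}$. So with probability at least $1-1/T$,
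$$\mu[r,t]/2-\Lambda\le D[r,t]\le2\mu[r,t]+\Lambda\quad\text{for all }r\le t.\tag{9}$$
The complementary event contributes at most $h$ to the mean of (3).

Let $I_i=\{r\in[t]:\mu[r,t]\le2^i\Lambda\}$ for $i=3,4,\dots$, stopping at the first $i$ with $I_i=[t]$. At most $\log_2T\le\Lambda$ of these indices exceed 3. For each supplier, add up the following weights:

- weight 1 on its first positive order that arrives after period $t$;
- for each $i$, weight $\omega_i$ per unit on the first $4\cdot2^i\Lambda$ units that it delivers during $I_i$, where $\omega_3=1$ and $\omega_i=8/(2^i\Lambda)$ for $i\ge4$.

A supplier's orders arrive in sequence, so each weight is known when its order is placed. The total weight is at most $m(1+64\Lambda)$.

We claim that under (9), every late run $[r,u]$ containing $t$ has $w(u)\ge z_{u+1}\wedge1$. This is clear if the run has a delivery after $t$. Otherwise, let $i$ be the least index with $r\in I_i$. Then all of $S_u$ arrives during $I_i$. Since $x_r=0$, Lemma 1(a) shows that the deliveries during $I_i$ before $r$ are at most the demand during $I_i$. By (9), that demand is at most $3\cdot2^i\Lambda$. Each supplier thus has at least $2^i\Lambda$ weighted units left at time $r$, and
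$$w(u)\ge\omega_i\,(S_u\wedge2^i\Lambda).$$
If $i=3$, the claim follows from $S_u\ge z_{u+1}$ and $8\Lambda\ge1$. If $i\ge4$, then (8) and (9) give $S_u\ge2^{i-2}\Lambda-\Lambda\ge2^{i-3}\Lambda$, so $w(u)\ge1$.

Combining the claim with (3), (7) and Step 2 gives $\mathbb EX_t=\mathbb EW_t\le h+mp(2+64\Lambda)\le h+67mp\Lambda$. ∎

**Proof of Proposition 9.**

*(i)* Let $H_t$ be the mean net cost of $\pi^Q$ when the first $t$ demands follow $P$ and the rest follow $Q$. Then $H_t-H_{t-1}=\mathbb E\int g_t\,\mathrm d(P_t-Q_t)$, with $g_t$ defined for $R=Q$. By Lemma 6, $g_t(d)-pd$ is nonincreasing in $d$. By (2), $P_t$ stochastically dominates $Q_t$. Hence
$$H_t-H_{t-1}\le p\big(\mu(P_t)-\mu(Q_t)\big)\le4\eta p.$$
Summing over $t$ gives (i).

*(ii)* Lemma 8 concerns a policy run under the laws for which it is optimal. We therefore move continuously from $P$ to $Q$. Let $R^\lambda_t=(1-\lambda)P_t+\lambda Q_t$ and $v(\lambda)=G^*(R^\lambda)$.

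An optimal policy never pays more than $pT$ for one period's orders, since it could stop ordering instead. So $|G|$ is bounded uniformly over optimal policies, and $v$ is Lipschitz.

Fix $\lambda\in(0,1)$ at which $v$ is differentiable, and take $R=R^\lambda$. The polynomial $\lambda'\mapsto G(\pi^R;R^{\lambda'})$ lies above $v$ and touches it at $\lambda$, so the two have the same derivative there. By Lemma 6, $g_t(d)-\phi_t(d)+(m+1)pd$ is nondecreasing. With (2), this gives
$$v'(\lambda)=\sum_t\mathbb E\int g_t\,\mathrm d(Q_t-P_t)\le4\eta(m+1)pT+\sum_t\mathbb E\int\phi_t\,\mathrm d(Q_t-P_t).\tag{10}$$
Expectations here are under $\pi^R$ and $R$.

Condition on $\mathcal F_{t-1}$. Put $\psi=\phi_t-\phi_t(1)$, $M_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$ and $Y=(\psi-M_t)^+$. Each nonempty set $\{\psi\ge s\}$ is an interval $[0,d]$. So (2) gives
$$\int\phi_t\,\mathrm d(Q_t-P_t)\le4\eta\int_0^\infty\sqrt{Q_t(\psi\ge s)}\,\mathrm ds\le4\eta\Big(M_t+\int_0^\infty\sqrt{Q_t(Y\ge s)}\,\mathrm ds\Big).\tag{11}$$

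Let $\sigma^2=\int Y^2\,\mathrm dQ_t$. The function $Y$ is largest at 0, where $Q_t$ has mass at least $\eta^2$. Hence $Y\le\sigma/\eta$. Split the last integral in (11) at $\sigma$, and apply Cauchy–Schwarz on $[\sigma,\sigma/\eta]$ using $\int_0^\infty sQ_t(Y\ge s)\,\mathrm ds=\sigma^2/2$. The integral is then at most
$$\sigma+\sigma\sqrt{\tfrac12\log(1/\eta)}\le\sigma\sqrt\iota,\qquad\text{where }\iota=2+\log(1/\eta).$$

By Lemma 6, $Y(d)\le|X_t(d)-M_t|$. Also $\lambda Q_t\le R_t$ as measures. Therefore $\sigma^2\le\lambda^{-1}\mathrm{Var}(X_t\mid\mathcal F_{t-1})$. By Cauchy–Schwarz and Lemmas 7 and 8,
$$\sum_t\mathbb E\sqrt{\mathrm{Var}(X_t\mid\mathcal F_{t-1})}\le T\sqrt{2hB}.$$
Substituting in (11) and (10),
$$v'(\lambda)\le4\eta T\Big[(m+1)p+B+\sqrt{2\iota hB/\lambda}\Big].$$
For any $B$ valid along the whole path, integrating over $\lambda$ yields
$$G^*(Q)-G^*(P)\le4\eta T\Big[(m+1)p+B+2\sqrt{2\iota hB}\Big]\le4\eta T\big[(m+1)p+2B+2\iota h\big].$$
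The choice $B=h+67mp\log(2T^2)$ gives the general bound.

Now let $P$ and $Q$ be stationary. If $\mu(P_1)\le8\eta$, then (1) gives $G^*(Q)-G^*(P)\le8\eta pT$ directly. Otherwise every $R^\lambda_t$ has mean at least $4\eta$, so we may take $B=h+mp+32p\log(3/\eta)$. ∎

**Proof of Corollary 11.** By a union bound, (2) holds for all products with probability at least $1-\delta$. Let $G$ be the joint ordering cost plus the net holding and penalty costs of all products. Let $\mathcal F_t$ be generated by the demands of all products.

Every policy change in Lemmas 6 and 8 only reduces the orders of one product. It therefore leaves the other products' stocks unchanged and does not raise $c_t$. So Lemma 6 holds for each product, with the other demands of that period held fixed. Lemmas 7 and 8 also hold for each product.

In Proposition 9(i), telescope over product–period pairs in time order. In Proposition 9(ii), change the law of one product at a time. The only step that differs is the case of a product with mean $\mu\le8\eta$. Deleting its orders from an optimal policy raises the mean net cost by at most $pT\mu$. Its demand then serves only as randomization, which cannot improve on the optimum for the remaining products. That optimum is attainable under any law for the deleted product, so changing this law costs at most $8\eta pT$. Summing over products completes the proof. ∎

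## Appendix C. Auxiliary Results

**Proof of Lemma 1.** The first formula in (a) follows by induction. The second follows from the first and the balance identity $\sum_{v\le u}l_v=\sum_{v\le u}(d_v-a_v)+x_{u+1}$.

In (b), the claim on stocks follows from (a). The claim on each loss then follows from the definition of $l_t$, and the claim on total losses follows from the balance identity.

For (c), use induction. If $d_t\le x'_t+a'_t$, the first layer serves all demand. Otherwise it is emptied and passes exactly $l'_t$ to the second layer. ∎

**Lemma 13 (Kingman, 1962)** *Let $x_1=0$ and $x_{t+1}=(x_t+\xi_t)^+$, where the $\xi_t$ are i.i.d. with mean $-\theta<0$ and variance $\sigma^2$. Then $\mathbb Ex_t\le\sigma^2/(2\theta)$ for all $t$.*
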